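# Optimal Dimension Dependence in Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a $d$-dimensional parameter whose risk is its worst expected loss over an $f$-divergence ball. This covers Entropic Value-at-Risk (EVaR), Conditional Value-at-Risk (CVaR) and the Cressie–Read family. Duchi and Namkoong found the rate in the sample size for the last family and left the optimal dependence on the dimension open. We determine it for bounded Lipschitz losses, for every superlinear $f$ and every radius, up to universal constants. For convex losses, the minimax rate is dimension-free, the rate of empirical risk minimization is not, and we identify both. In the special case of the expected loss, this shows that empirical risk minimization in stochastic convex optimization has sample complexity $\Theta(d/\varepsilon+\log(1/\delta)/\varepsilon^2)$, which removes the last logarithm from a question of Feldman.

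## 1 Introduction

A model with a small average loss can still fail on a rare subpopulation or after a shift in the data. Distributionally robust learning guards against this by minimizing the largest expected loss over a divergence ball (Ben-Tal et al., 2013; Shapiro, 2017). The resulting objectives are coherent risk measures, and the Kullback–Leibler (KL) ball gives EVaR (Ahmadi-Javid, 2012). The usual estimator is the *plug-in rule*, which centers the ball at the empirical distribution.

The statistical cost of this approach is only partly known. For Cressie–Read divergences of order $k$, with $k_*=k/(k-1)$, Duchi and Namkoong (2021) bound the excess risk of the plug-in rule by a quantity of order $\sqrt{d\log n}\;n^{-1/\max(2,k_*)}$. They show that the exponent of $n$ is optimal, and their Section 5 leaves optimal dimension-dependent bounds open. For convex losses, Levy et al. (2020) give dimension-free gradient methods. Up to logarithms, these need order $\varepsilon^{-2}$ samples for CVaR but $\varepsilon^{-3}$ for the $\chi^2$ ball. PAC-Bayesian bounds are available when the density ratio is capped (Mhammedi et al., 2020; Atbir et al., 2025).

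A gap remains even without robustness. Empirical minimizers can overfit in stochastic convex optimization (Shalev-Shwartz et al., 2009), even when they are unique and $n$ is proportional to $d$ (Burla and Livni, 2026). Feldman (2016) showed that $\Omega(d/\varepsilon+1/\varepsilon^2)$ samples are needed for all of them to succeed, and asked whether this is tight. Carmon, Livni and Yehudayoff (2024) matched his bound up to a factor $\log(1/\varepsilon)$ in the first term.

**Setting.** Fix a divergence generator $f$ and a radius $r>0$. The risk of a bounded random variable $Y$ is
$$\rho(Y)=\max_{W\in\mathcal W}\mathbb E[WY],\qquad \mathcal W=\{W\ge0:\ \mathbb EW=1,\ \mathbb Ef(W)\le r\}.\tag{1}$$
Given a loss $\ell_\theta=\ell(\theta,Z)$ and $n$ independent copies of $Z$, we want to minimize $R(\theta)=\rho(\ell_\theta)$ with probability at least $1-\delta$. Write $L=\log(1/\delta)$.

The divergence and the radius enter our rates through two functions:
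$$h(p)=\rho\big(\mathrm{Bernoulli}(\min(p,1))\big),\qquad \omega(\tau)=\sup_{p>0}\,h(p)\min\big(1,\sqrt{\tau/p}\big).\tag{2}$$
We prove that the excess risk has the following order, with constants independent of $f,r,n,d$ and $\delta$.

| Losses | Best learner | Worst plug-in minimizer |
|---|---|---|
| Lipschitz | $\omega\big((d+L)/n\big)$ | $\omega\big((d+L)/n\big)$ |
| Lipschitz and convex | $\omega(L/n)$ | $\omega(L/n)+h(d/n)$ |

One step of the method draws on the analysis of EVaR bandits by Ahmadipour and Garivier (2025). They use two representations of EVaR together: a maximum over a ball, and a minimum over a scale parameter, which a perspective function makes convex. They enforce moment constraints by KL projections, whose densities are reciprocals of affine functions of the constrained moment. Such densities also appear in Honda and Takemura (2010) and Agrawal et al. (2021).

We use the maximum to select one reweighting $W^*$ for all parameters, and the minimum to write everything that $W^*$ misses as a nonnegative remainder. The budget variable $f(W^*)$ may have only one finite moment, so $W^*$ can be far from feasible on the sample. A factor of the KL-projection form repairs this.

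Splitting a convex loss into a linear part and a nonnegative remainder is the idea of Carmon et al. (2024). We bound the remainders by a multiscale trimming argument, which avoids their logarithm and allows unbounded weights.

**Organization of the paper:** Section 2 states the assumptions and three concentration lemmas. Section 3 gives the lower bounds and the dual constructions. Section 4 gives the algorithms and the matching upper bounds. Longer proofs are in the appendices.

### What do $h$ and $\omega$ measure? How large are they?

The value $h(p)$ is the largest mass that the adversary can put on an event of probability $p$. Thus $h(d/n)$ is the cost of overlooking an event of probability $d/n$. The function $\omega$ also accounts for sampling noise on the events that are observed. It plays the role of the Hellinger modulus of Donoho and Liu (1991).

For $0<p<1$, Jensen's inequality shows that $h(p)$ is the largest $q$ with
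$$pf(q/p)+(1-p)f\big((1-q)/(1-p)\big)\le r.$$
This gives the following values for $p,\tau\le1$. In the last two rows, the constants depend on $r$ and $k$.

| Risk | $f(w)$ | $h(p)$ | $\omega(\tau)$ |
|---|---|---|---|
| Mean | $0$ at $1$, else $\infty$ | $p$ | $\sqrt\tau$ |
| CVaR, tail mass $\alpha$ | $0$ on $[0,1/\alpha]$, else $\infty$ | $\min(1,p/\alpha)$ | $\min(1,\sqrt{\tau/\alpha})$ |
| Cressie–Read, $k>1$ | $\frac{w^k-kw+k-1}{k(k-1)}$ | $\asymp p^{1/k_*}$ | $\asymp\tau^{1/\max(2,k_*)}$ |
| EVaR | $w\log w-w+1$ | $\asymp1/\log(e/p)$ | $\asymp1/\log(e/\tau)$ |

At fixed confidence, the minimax rate for Cressie–Read risks is therefore $(d/n)^{1/\max(2,k_*)}$ for $d\le n$. It becomes $n^{-1/\max(2,k_*)}$ under convexity. For $k\le2$ and for EVaR we have $h\asymp\omega$, so the worst-case rate of the plug-in rule gains nothing from convexity.

## 2 Assumptions and Preliminaries

The function $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $f(1)=0$ and $f(w)/w\to\infty$. The parameter set $\Theta$ is the closed Euclidean unit ball of $\mathbb R^d$, and $0<\delta\le1/8$.

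We write $P,\mathbb E$ for a fresh observation $Z$, with the sample held fixed, and $\widehat P,\widehat{\mathbb E}$ for the empirical distribution. The letters $c,C$ denote positive universal constants that may change between lines.

The risk $\rho$ is monotone, subadditive, positively homogeneous and translation equivariant, and $\rho(Y)\ge\mathbb EY$. For $Y\in[0,1]$, its standard dual form (Ahmadi-Javid, 2012; Shapiro, 2017) is
$$\rho(Y)=\inf_{\eta\in[0,1],\ t>0}\mathbb E\varphi_{\eta,t}(Y),\qquad \varphi_{\eta,t}(x)=\sup_{w\ge0}a_{\eta,t}(x,w),\tag{3}$$
where
$$a_{\eta,t}(x,w)=wx+\eta(1-w)+t\big(r-f(w)\big).$$
We often omit the subscripts. The function $\varphi$ is finite, convex and nondecreasing. Moreover, $\varphi(x)-x-tr$ is a nonnegative convex function of $x-\eta$ that vanishes at zero, which justifies the restriction to $\eta\in[0,1]$.

By (3), $\rho$ depends only on the law of $Y$ and is concave in it. Hence $h$ is concave, nondecreasing and subadditive. From (2), $\omega$ is nondecreasing and
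$$\max\big(h(\tau),\min(1,\sqrt\tau)\big)\le\omega(\tau)\le1,\qquad \omega(K\tau)\le\sqrt K\,\omega(\tau)\quad(K\ge1).$$

For a scale $\tau\in(0,1]$, we always write
$$\kappa=5\omega(\tau),\qquad M=\kappa/\tau .$$
Then $M\ge5$ and $M\kappa\ge25$.

**Lemma 1.** *On any probability space, $0\le S\le1$ implies $\rho(S)\le\kappa+\frac M4\mathbb ES^2$.*

*Proof.* Let $W\in\mathcal W$ and $v=\mathbb ES^2$. The mean of $(W,f(W),S^2,WS)$ lies in the convex hull of its values. By Carathéodory's theorem, we may assume that there are five outcomes, with probabilities $p_i$ and values $s_i$ of $S$. Since $s_i\le\min(1,\sqrt{v/p_i})$,
$$\mathbb E[WS]\le\sum_is_ih(p_i)\le5\omega(v)\le\kappa\max(1,\sqrt{v/\tau})\le\kappa\Big(1+\frac v{4\tau}\Big).\qquad\blacksquare$$

**Corollary 2.** *Every $W\in\mathcal W$ satisfies $\mathbb E(W-M)_+\le\frac43\kappa$ and $\mathbb E(W\wedge M)^2\le\frac43M\kappa$.*

*Proof.* With $S=\min(1,W/M)$, Lemma 1 gives $M\mathbb ES^2\le\mathbb E[WS]\le\kappa+\frac M4\mathbb ES^2$. So both $M\mathbb ES^2$ and $\mathbb E[WS]$ are at most $\frac43\kappa$. Finally, $(W-M)_+\le WS$ and $W\wedge M=MS$. $\blacksquare$

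The next three lemmas are proved in Appendix A. In them, $X$ is a fixed real function of $Z$. The family $(Y_\theta)_{\theta\in\Theta}$ consists of fixed functions of $Z$ with values in $[0,1]$, and is 1-Lipschitz in $\theta$. An *upper half-line* may be open, closed, empty or all of $\mathbb R$.

**Lemma 3 (Staircases).** *Let $B_1,\dots,B_m$ be disjoint events and $y>0$. With probability at least $1-e^{-y}$, every set $A=\bigcup_k(B_k\cap\{X\in I_k\})$, where the $I_k$ are upper half-lines, satisfies*
$$P(A)\le2\widehat P(A)+10(m+y)/n.$$

**Lemma 4 (Multiscale trimming).** *Put $\Delta=\omega(L/n)+h(d/n)$. With probability at least $1-\delta$, the following holds for all $\theta$ and all measurable $\Psi:[0,1]\times\mathbb R\to[0,\infty)$ that are nondecreasing in both arguments and satisfy $\Psi(0,\cdot)=0$. There is a function $S$ of $Z$ with*
$$0\le S\le Y_\theta,\qquad\rho(S)\le C\Delta,\qquad\mathbb E\Psi(Y_\theta-S,X)\le3\,\widehat{\mathbb E}\Psi(Y_\theta,X).$$

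No bound on $\Psi$ is assumed, and $S$ may depend on $\theta$, on $\Psi$ and on the sample.

**Lemma 5 (Offset inequality).** *With probability at least $1-\delta$, for all $\theta$ and all differentiable convex $q:[0,1]\to\mathbb R$ with $0\le q'\le1$,*
$$\big|(\mathbb E-\widehat{\mathbb E})q(Y_\theta)\big|\le\tfrac14(\mathbb E+\widehat{\mathbb E})\big[q'(Y_\theta)^2\big]+C(d+L)/n.$$

## 3 Model and the Lower Bound

**Problem setup.** The class $\mathrm{Lip}$ contains all measurable losses $\ell:\Theta\times\mathcal Z\to[0,1]$, on any sample space $\mathcal Z$, that are 1-Lipschitz in $\theta$. The subclass $\mathrm{Cvx}$ also requires convexity in $\theta$. Let $\widehat R(\theta)$ be the risk of $\ell_\theta$ under $\widehat P$, and let $R^*=R(\theta^*)=\min_\Theta R$.

For a class $\mathcal C$, we define two rates.

- The *minimax rate* $\mathfrak M_{\mathcal C}$ is the infimum of the $x$ such that every loss in $\mathcal C$ admits a learner with $\Pr(R(\hat\theta)-R^*>x)\le\delta$ for every $P$.
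- The *plug-in rate* $\mathfrak E_{\mathcal C}$ is the infimum of the $x$ such that, for every loss in $\mathcal C$ and every $P$, with probability at least $1-\delta$, all minimizers of $\widehat R$ have excess risk at most $x$.

**Theorem 6.** *For all $f,r,n,d$ and $\delta\le1/8$,*
$$\min(\mathfrak M_{\rm Lip},\mathfrak E_{\rm Lip})\ge c\,\omega\Big(\frac{d+L}n\Big),\qquad\mathfrak M_{\rm Cvx}\ge c\,\omega\Big(\frac Ln\Big),\qquad\mathfrak E_{\rm Cvx}\ge c\,\omega\Big(\frac Ln\Big)+c\,h\Big(\frac dn\Big).$$

The proof is in Appendix B.1.

### 3.1 Dual representations on a sample

Neither (1) nor (3) can be transferred directly between $P$ and $\widehat P$, because $f(W)$ and $\varphi(Y)$ may be heavy-tailed. Each can be modified at a cost of order $\kappa$.

**The minimum representation.** Define
$$\Phi_{\eta,t}(x)=\max_{0\le w\le M}\Big\{a_{\eta,t}(x,w)-\frac{w^2}{2M}\Big\}.\tag{4}$$
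This function is jointly convex in $(x,\eta,t)$. By strong concavity, the maximizer is unique and equals the derivative $\Phi'(x)\in[0,M]$.

**Lemma 7.** *For all $\eta\in[0,1]$ and $t>0$, we have $\Phi+\Phi'^2/(2M)\le\varphi$. On any probability space, every $Y\in[0,1]$ satisfies*
$$\rho(Y)\le\mathbb E\Big[\Phi(Y)-\frac{\Phi'(Y)^2}{4M}\Big]+3\kappa .$$

**The maximum representation.** We cap a feasible weight at $M$ and then damp its budget by the factor $1/(1+\lambda f)$. This leaves a slack in the constraint that survives sampling.

**Lemma 8.** *Let $\tau=L/n\le1$ and $W^*\in\mathcal W$. There is a function $W$ of $Z$, chosen independently of the sample, such that*
$$0\le W\le\min(M,W^*+1),\qquad\mathbb E|W-W^*|\le C\kappa,\qquad\mathbb EW^2\le2M\kappa.$$
*Its slack $b=r-\mathbb Ef(W)$ satisfies $16\tau f(W)\le b$ almost surely. With probability at least $1-\delta$, the empirical slack $\hat b=r-\widehat{\mathbb E}f(W)$ is at least $b/2$.*

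Both lemmas are proved in Appendix B.2.

## 4 Algorithms

**Plug-in rule.** The first result covers all exact and approximate minimizers of $\widehat R$.

**Theorem 9.** *Each of the following holds with probability at least $1-\delta$.*

*(i) For a loss in $\mathrm{Lip}$, $\ \sup_\theta|R(\theta)-\widehat R(\theta)|\le C\omega\big((d+L)/n\big)$.*

*(ii) For a loss in $\mathrm{Cvx}$, simultaneously for all $\theta\in\Theta$,*
$$R(\theta)-R^*\le8\big(\widehat R(\theta)-\min_\Theta\widehat R\big)+C\big(\omega(L/n)+h(d/n)\big).$$

To remove the term $h(d/n)$, we use empirical minimization only to choose the scalar $t$. Take two independent samples of size $n$ and set $\tau=L/n$. If $5\omega(\tau)>1$, any output will do. Otherwise let $T=[\kappa/r,\,3/r]$ and $\gamma=1/(48M)$.

**Scale rule.** On the first sample, choose
$$\hat t\in\arg\min_{t\in T}\widehat V(t),\qquad\widehat V(t)=\min_{\theta\in\Theta,\ \eta\in[0,1]}\widehat{\mathbb E}\,\Phi_{\eta,t}(\ell_\theta).$$
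This is a convex program.

**Update rule.** Make one pass over the second sample with $t=\hat t$, starting from $(\theta_1,\eta_1)=(0,0)$. At step $i$, let $g_i$ be a subgradient of $\ell(\cdot,Z_i)$ at $\theta_i$ with $\|g_i\|\le1$, and let $w_i=\Phi'_{\eta_i,t}(\ell(\theta_i,Z_i))$. With $\Pi$ the Euclidean projection, set
$$(\theta_{i+1},\eta_{i+1})=\Pi_{\Theta\times[0,1]}\big((\theta_i,\eta_i)-\gamma(w_ig_i,\,1-w_i)\big).\tag{5}$$

**Recommendation rule.** Return $\bar\theta=\frac1n\sum_{i\le n}\theta_i$.

**Theorem 10.** *For a loss in $\mathrm{Cvx}$, with probability at least $1-5\delta$, $\ R(\bar\theta)-R^*\le C\omega(L/n)$.*

Halving the sample or dividing $\delta$ by a constant changes $\omega(L/n)$ by at most a constant factor. Theorems 6, 9 and 10 therefore prove all four entries of the first table.

The convex program can be avoided at the price of a logarithm. Set $\tau=(L+\log n)/n$ and $t_1=3/r$. Run (5) with $t_i$ in place of $t$, and let $t_{i+1}$ be the point of $T$ nearest to
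$$\tilde t_i=\big(1/t_i+\gamma(r-f(w_i))\big)^{-1}.$$

**Proposition 11.** *For a loss in $\mathrm{Cvx}$, this one-pass method satisfies $R(\bar\theta)-R^*\le C\omega\big((L+\log n)/n\big)$ with probability at least $1-2\delta$.*

For $f(w)=(w-1)^2$ we have $\omega(\tau)\le(1+\sqrt r)\sqrt\tau$. The $\chi^2$ problem is thus solved with $\widetilde O((1+r)/\varepsilon^2)$ loss and subgradient evaluations, compared with the $\varepsilon^{-3}$ dependence in Levy et al. (2020).

The results of this section are proved in Appendix C.

## 5 Conclusion

For bounded Lipschitz losses, the statistical cost of an $f$-divergence ball is determined by the risk it assigns to Bernoulli variables. Without convexity, the plug-in rule is minimax optimal. With convexity, the dimension disappears from the minimax rate, while the worst plug-in minimizer pays an additional $h(d/n)$. This answers the question of Duchi and Namkoong for these loss classes and shows that Feldman's lower bound is tight up to a constant.

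We have not treated unbounded losses or non-Euclidean geometries. We also do not know whether a one-pass method can avoid the $\log n$ in Proposition 11.

## References

- S. Agrawal, W. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.
- A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.*, 2012.
- M. Ahmadipour and A. Garivier. EVaR-optimal arm identification in bandits. arXiv:2510.04728, 2025.
- H. Atbir, F. Cherfaoui, G. Metzler, E. Morvant and P. Viallard. PAC-Bayesian bounds on constrained f-entropic risk measures. arXiv:2510.11169, 2025.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg and G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 2013.
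- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021. arXiv:1810.08750.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- D. Levy, Y. Carmon, J. Duchi and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
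- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- Z. Mhammedi, B. Guedj and R. Williamson. PAC-Bayesian bound for the conditional value at risk. *NeurIPS*, 2020.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- R. T. Rockafellar and R. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 1982.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- A. Shapiro. Distributionally robust stochastic programming. *SIAM J. Optim.*, 2017.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

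## Appendix A. Proofs related to Concentration

We use one rounding construction twice. For $\beta\in(0,1]$, fix a $\beta$-net of $\Theta$ with at most $(3/\beta)^d$ points. Given $\theta$, take a net point $\theta'$ within distance $\beta$, and round $(Y_{\theta'}-\beta)_+$ down to a multiple of $\beta$. The result $Y'$ depends only on $\theta'$, takes at most $1/\beta$ values, and satisfies
$$(Y_\theta-3\beta)_+\le Y'\le Y_\theta.\tag{6}$$

### A.1 Proof of Lemma 3

For an integer $i\ge0$, let $I_{k,i}$ be the smallest upper half-line with $P(B_k\cap\{X\in I_{k,i}\})\ge i/n$. By continuity from above, it exists whenever some half-line qualifies.

For an admissible vector $(i_1,\dots,i_m)$, put $N=\sum_ki_k$ and $A'=\bigcup_k(B_k\cap\{X\in I_{k,i_k}\})$. The binomial variable $n\widehat P(A')$ has mean at least $N$, so $2^{-n\widehat P(A')}$ has mean at most $e^{-N/2}$. By Markov's inequality, for $u\ge0$,
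$$\Pr\big(n\widehat P(A')\le N/2-u\big)\le2^{N/2-u}e^{-N/2}\le e^{-N/7-u/2}.$$
The sum over all vectors is at most $8^me^{-u/2}$, which equals $e^{-y}$ for $u=2y+2m\log8$.

Work outside these events. Given $A$, take $i_k=\lfloor nP(A\cap B_k)\rfloor$. Then $A'\subseteq A$, and
$$nP(A)\le N+m\le2n\widehat P(A)+2u+m\le2n\widehat P(A)+10(m+y).\qquad\blacksquare$$

### A.2 Proof of Lemma 4

For each $j\ge1$, use (6) with $\beta=2^{-j}$. The net has at most $e^{2jd}$ points. For each of them, apply Lemma 3 to the level sets of $Y'$, with $y=3jd+L$. The total failure probability is at most $\delta\sum_je^{-jd}\le\delta$.

On the remaining event, fix $\theta$ and $\Psi$, and define
$$\Psi_j=\Psi\big((Y_\theta-3\cdot2^{-j})_+,X\big),\qquad Q(u)=\widehat P\big(\Psi(Y_\theta,X)>u\big),\qquad p_j=\frac{10(2^j+3jd+L)}n .$$
The variables $\Psi_j$ increase with $j$, and $\Psi_0=0$. The set $\{\Psi(Y',X)>u\}$ has the form required by Lemma 3. Hence (6) gives
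$$P(\Psi_j>u)\le2Q(u)+p_j\qquad(j\ge1,\ u\ge0).\tag{7}$$

Let $u_j=\min\{u\ge0:Q(u)\le p_j\}$. Let $J=J(Z)$ be the largest $j\in\{1,\dots,n\}$ with $\Psi_j\le u_j$, or $0$ if there is none. Set $S=\min(Y_\theta,3\cdot2^{-J})$, so that $\Psi(Y_\theta-S,X)=\Psi_J$.

**The risk of $S$.** For $j\le n$, (7) gives $P(J<j)\le P(\Psi_j>u_j)\le3p_j$. Also,
$$2^{-J}=2^{-n}+\sum_{j=1}^n2^{-j}\mathbf 1\{J<j\}.$$
We have $h(2^j/n)\le2^{j/2}\omega(L/n)$ and $2^{-n}\le\omega(L/n)$. By subadditivity of $\rho$ and $h$,
$$\rho(S)\le3\cdot2^{-n}+3\sum_{j\ge1}2^{-j}h(3p_j)\le C\sum_{j\ge1}2^{-j}\big(2^{j/2}\omega(L/n)+j\,h(d/n)\big)\le C\Delta.$$

**The mean of $\Psi_J$.** Fix $u\ge0$. If $\Psi_J>u$, then $J\ge1$ and $u_J>u$. So this event is empty unless some index $k\le n$ has $u_k>u$. Take the largest such $k$.

On the event, $J\le k$, and therefore $\Psi_k\ge\Psi_J>u$. The inequality $u<u_k$ also means that $p_k<Q(u)$. By (7), $P(\Psi_J>u)\le3Q(u)$. Integrating over $u$ completes the proof. $\blacksquare$

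### A.3 Proof of Lemma 5

We use offset symmetrization, as in Liang et al. (2015). We may assume $q(0)=0$, so that $0\le q\le q'$ by convexity. Write $F=q(Y_\theta)$ and $H=q'(Y_\theta)^2$. With independent uniform signs $\sigma_i$, define
$$U_\pm=n\sup_{\theta,q}\Big\{\pm(\mathbb E-\widehat{\mathbb E})F-\tfrac14(\mathbb E+\widehat{\mathbb E})H\Big\},\qquad U=\sup_{\theta,q}\sum_i\Big(\sigma_iF(Z_i)-\tfrac14H(Z_i)\Big).$$

By Jensen's inequality, we can replace $\mathbb E$ with the average over an independent second sample in exponential moments of $U_\pm$. Exchanging paired observations introduces the signs and leaves the offset unchanged. Splitting the supremum and applying Cauchy–Schwarz then gives
$$\mathbf E e^{\lambda U_\pm}\le\mathbf E e^{2\lambda U}\qquad(\lambda>0),\tag{8}$$
where $\mathbf E$ averages over the sample and the signs.

Condition on the sample. Let $K_s\subset\mathbb R^n$ be the set of vectors $(F(Z_i))_i$ arising from pairs with $\sum_iH(Z_i)\le s^2$. It contains $0$ and lies in the ball of radius $s$.

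By (6) and convexity, $0\le q(Y_\theta)-q(Y')\le3\beta q'(Y_\theta)$. The vector $(q(Y'(Z_i)))_i$ has norm at most $s$. It lies in a subspace of dimension at most $1/\beta$ that depends only on the net point. So $K_s$ is covered by $(3/\beta)^{d+1/\beta}$ balls of radius $4\beta s$, and its entropy integral is at most $Cs\sqrt d$.

Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) now gives
$$\sup_{v\in K_s}\langle\sigma,v\rangle\le Cs(\sqrt d+\sqrt y)\quad\text{with probability at least }1-2e^{-y}.$$
Apply it for every $j\ge0$, with $s=2^j$ and with $y+j$ in place of $y$. A pair with $4^{j-1}<\sum_iH(Z_i)\le4^j$ contributes to $U$ at most
$$C2^j(\sqrt d+\sqrt y+\sqrt j)-4^j/16\le C_1(d+y).$$
The same bound holds when $\sum_iH(Z_i)\le1$. Thus $\Pr(U>C_1(d+y))\le4e^{-y}$ for all $y>0$.

For $\lambda=1/(4C_1)$, the right side of (8) is therefore at most $Ce^{d/2}$. Markov's inequality gives $U_\pm\le C(d+L)$, each with probability at least $1-\delta/2$. $\blacksquare$

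## Appendix B. Proofs related to Section 3

### B.1 Proof of Theorem 6

**Lemma 12.** *For $0<\tau_0\le1/4$, there are $0\le p<p'\le1/4$ with*
$$(\sqrt{p'}-\sqrt p)^2\le\tau_0\qquad\text{and}\qquad\Gamma:=h(p')-h(p)\ge\omega(\tau_0)/4.$$

*Proof.* Let $\bar p$ maximize $h(x)/\sqrt x$ on $[\tau_0,1/4]$, and put $m=h(\bar p)\sqrt{\tau_0/\bar p}$. For $x\in[1/4,1]$, concavity gives $h(x)/\sqrt x\le4h(1/4)$. Hence $m\ge\omega(\tau_0)/2$.

If $\bar p\ge4\tau_0$, take $p'=\bar p$ and $\sqrt p=\sqrt{\bar p}-\sqrt{\tau_0}$. Then $p\ge\tau_0$, so $h(p)\le h(\bar p)\sqrt{p/\bar p}$ and $\Gamma\ge m$. Otherwise concavity gives $m\le2h(\tau_0)$, and we take $(p,p')=(0,\tau_0)$. $\blacksquare$

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). Suppose two laws have Hellinger affinity $\int\sqrt{dP\,dP'}\ge1-x$. With $n$ samples, the two error probabilities of any test sum to at least $\frac12(1-x)^{2n}$. They also sum to at least $1-\sqrt{2nx}$.

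**The term $\omega(L/n)$.** Apply Lemma 12 with $\tau_0=\min(1,L/n)/12$. Let $Z$ be Bernoulli with parameter $p$ or $p'$. Writing $x$ for the first coordinate of $\theta$, define the affine loss
$$\ell(\theta,z)=\frac{1+x}2\,z+\frac{1-x}2\cdot\frac{h(p)+h(p')}2 .$$
The excess risk is $(1-x)\Gamma/4$ under $p$ and $(1+x)\Gamma/4$ under $p'$.

The two laws have affinity at least $1-\tau_0$. Under one of them, the test given by the sign of $x$ errs with probability at least
$$\tfrac14(1-\tau_0)^{2n}\ge\tfrac14e^{-L/4}>\delta.$$
An error costs at least $\Gamma/4\ge c\,\omega(L/n)$. This bounds all four rates from below.

**The term $\omega(d/n)$.** We use Assouad's method, with Lemma 12 at $\tau_0=\min(1,d/n)/32$. Let $\mathcal Z=\{0\}\cup(\{1,\dots,d\}\times\{\pm1\})$. For $u\in\{\pm1\}^d$, let $P_u$ give mass $p'/d$ to each $(j,u_j)$, mass $p/d$ to each $(j,-u_j)$, and the rest to $0$.

By a volume argument, $\Theta$ contains points $\theta_v$, $v\in\{\pm1\}^d$, at mutual distance at least $1/2$. Put $e_v(j,\sigma)=\mathbf 1\{\sigma\ne v_j\}$ and $e_v(0)=0$, and define
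$$\ell(\theta,z)=1-\max_v\big(\tfrac14-\|\theta-\theta_v\|\big)_+\big(1-e_v(z)\big).$$
This loss belongs to $\mathrm{Lip}$.

Let $\theta_v$ be the center nearest to the learner's output, and let $x$ be the fraction of coordinates where $v$ and $u$ differ. Then $P_u(e_v=1)=p+x(p'-p)$. By concavity of $h$, the excess risk is at least
$$\tfrac14\big(h(p+x(p'-p))-h(p)\big)\ge x\Gamma/4.$$

Laws whose indices differ in one coordinate have affinity at least $1-\tau_0/d$, and $\sqrt{2n\tau_0/d}\le1/4$. For uniformly random $u$, the mean of $x$ is therefore at least $3/8$. So for some $u$, we have $x\ge1/8$ with probability at least $1/4>\delta$.

This gives the lower bound $c\,\omega(d/n)$ for every learner. The first claim follows because $\omega((d+L)/n)\le\sqrt2\max(\omega(d/n),\omega(L/n))$.

**The term $h(d/n)$.** We use the construction of Feldman (2016). Let $\mathcal U$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. The caps $\{\langle u,\cdot\rangle>1/2\}$, $u\in\mathcal U$, cover the sphere. Each has measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2), so $|\mathcal U|\ge e^{d/8}$.

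Let $Z\subseteq\mathcal U$ contain each vector independently with probability $p=1-e^{-d/(8n)}\ge\min(1,d/n)/9$. Define
$$\ell(\theta,z)=\max_{u\in z}\big(\langle u,\theta\rangle-\tfrac12\big)_+,\qquad\ell(\theta,\emptyset)=0.$$
This loss belongs to $\mathrm{Cvx}$, and $R^*=0$.

With probability at least $1-(1-e^{-d/8})^{|\mathcal U|}\ge1-1/e$, some $u\in\mathcal U$ appears in no observation. Then $\widehat R(u)=0$, while $R(u)=h(p)/2\ge h(d/n)/18$. $\blacksquare$

### B.2 Proofs for the Dual Representations

**Proof of Lemma 7.** Let $v=\Phi'(x)$. Then $\Phi(x)+v^2/(2M)=a(x,v)\le\varphi(x)$, which is the first claim.

For $0\le w\le M$, strong concavity in (4) gives
$$a(x,w)\le\Phi(x)+\frac{w^2-(w-v)^2}{2M}\le\Phi(x)-\frac{v^2}{4M}+\frac{w^2}M .$$
Take $W\in\mathcal W$, and substitute $x=Y$ and $w=W_0:=W\wedge M$. We have $\mathbb EW_0\le1$. Since $f$ is nondecreasing on $[1,\infty)$, we also have $\mathbb Ef(W_0)\le r$. Hence $\mathbb Ea(Y,W_0)\ge\mathbb E[W_0Y]$.

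By Corollary 2, $\mathbb E[W_0Y]\ge\mathbb E[WY]-\frac43\kappa$ and $\mathbb EW_0^2/M\le\frac43\kappa$. Maximizing over $W$ finishes the proof. $\blacksquare$

**Proof of Lemma 8.** Put $W_0=W^*\wedge M$ and $Y=f(W_0)$, so that $\mathbb EY\le r$. Define $s\in[0,1]$ as follows.

- If $P(Y>0)\le16\tau$, let $s=\mathbf 1\{Y>0\}$.
- Otherwise let $1-s=1/(1+\lambda Y)$, with $\lambda\in(0,\infty)$ chosen by continuity so that $\mathbb Es^2=16\tau$.

Almost surely, the map $u\mapsto f(W_0+u(1-W_0))$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. It equals $Y$ at $0$ and is at most $(1-s)Y$ at $s$. Take the least $u\in[0,s]$ at which it equals $(1-s)Y$, and set $W=W_0+u(1-W_0)$.

Then $0\le W\le\max(W_0,1)$. This gives the pointwise bound, and $\mathbb EW^2\le\frac43M\kappa+1\le2M\kappa$. By Corollary 2 and Lemma 1,
$$\mathbb E|W-W^*|\le\tfrac43\kappa+\mathbb E[s(W^*+1)]\le\tfrac43\kappa+2\rho(s)\le C\kappa .$$

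In the first case $f(W)=0$ and $b=\hat b=r$, so we are done. In the second case $f(W)=s/\lambda\le1/\lambda$, and
$$b\ge\mathbb E[sY]\ge\mathbb Es^2/\lambda=16\tau/\lambda .$$
Thus $16\tau f(W)\le b$. By Bernstein's inequality, with probability at least $1-\delta$,
$$\widehat{\mathbb E}s-\mathbb Es\le\sqrt{32}\,\tau+\tau\le8\tau.$$
On this event, $b-\hat b\le8\tau/\lambda\le b/2$. $\blacksquare$

## Appendix C. Proofs related to Section 4

### C.1 Proof of Theorem 9(i)

Take $\tau=(d+L)/n$. We may assume $\tau\le1$, since otherwise $\omega(\tau)=1$. Apply Lemma 5 to $Y_\theta=\ell_\theta$ and $q=\Phi_{\eta,t}/M$. Together with Lemma 7, it gives for all $\theta,\eta,t$
$$R(\theta)-3\kappa\le\mathbb E\Big[\Phi(\ell_\theta)-\frac{\Phi'(\ell_\theta)^2}{4M}\Big]\le\widehat{\mathbb E}\Big[\Phi(\ell_\theta)+\frac{\Phi'(\ell_\theta)^2}{4M}\Big]+CM\tau\le\widehat{\mathbb E}\varphi(\ell_\theta)+C\kappa .$$
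Taking the infimum over $(\eta,t)$ yields $R(\theta)\le\widehat R(\theta)+C\kappa$. Lemma 5 is symmetric and Lemma 7 holds under $\widehat P$, so the reverse inequality follows in the same way. $\blacksquare$

### C.2 Proof of Theorem 9(ii)

Take $\tau=L/n$, again assumed at most 1. We intersect a bounded number of events, each failing with probability at most $2\delta$. Rescaling $\delta$ then changes only $C$.

**Step 1: one weight for all parameters.** Since $f$ is superlinear and lower semicontinuous, $\mathcal W$ is convex and weakly compact in $L^1$. Sion's minimax theorem gives $W^*\in\mathcal W$ with $\min_\theta\mathbb E[W^*\ell_\theta]=R^*$. Let $W,b,\hat b$ be given by Lemma 8. For bounded $S\ge0$,
$$\mathbb E[WS]\le\mathbb E[(W^*+1)S]\le2\rho(S).\tag{9}$$

Let $\theta^\circ$ minimize $\mathbb E[W\ell_\theta]$ over $\Theta$. Extend each $\ell(\cdot,z)$ to a convex 1-Lipschitz function on $\mathbb R^d$. Every subgradient of the expectation is the expectation of a measurable selection of subgradients (Rockafellar and Wets, 1982). So there is $g(z)\in\partial\ell(\theta^\circ,z)$ with $\|g\|\le1$ and $\langle\mathbb E[Wg],\theta-\theta^\circ\rangle\ge0$ on $\Theta$. Put
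$$A_\theta=\ell_{\theta^\circ}+\langle g,\theta-\theta^\circ\rangle,\qquad D_\theta=\ell_\theta-A_\theta,\qquad m_\theta=\mathbb E[WA_\theta]-R^* .$$
Then $D_\theta\in[0,3]$ is 2-Lipschitz in $\theta$, and $m_\theta\ge-\mathbb E|W-W^*|\ge-C\kappa$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $\|\xi\|\le B$ and $\mathbb E\|\xi\|^2\le\sigma^2$, then $\|(\widehat{\mathbb E}-\mathbb E)\xi\|\le C(\sigma\sqrt\tau+B\tau)$ with probability at least $1-2\delta$. For $\xi=W\cdot(1,\ell_{\theta^\circ},g)$ we may take $B=2M$ and $\sigma^2=6M\kappa$. This gives
$$|\mathbb EW-1|+|\widehat{\mathbb E}W-1|+\sup_\theta\big|(\widehat{\mathbb E}-\mathbb E)[WA_\theta]\big|\le C\kappa.\tag{10}$$

**Step 2: the nonnegative remainder.** Fix $\theta$, $\eta\in[0,1]$ and $t>0$. None of the events used below depends on these choices. Let
$$G(x,w)=\varphi(x)-a(x,w)\ge0,\qquad N=\widehat{\mathbb E}[WD_\theta]+t\hat b+\widehat{\mathbb E}G(\ell_\theta,W).$$
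All three terms of $N$ are nonnegative. By (10),
$$\widehat{\mathbb E}\varphi(\ell_\theta)=\widehat{\mathbb E}[WA_\theta]+\eta(1-\widehat{\mathbb E}W)+N\ge R^*+m_\theta+N-C\kappa.\tag{11}$$

Let $\varphi'\ge0$ be the right derivative. When $f(w)<\infty$, the function $G(\cdot,w)$ is convex with right derivative $\varphi'-w$. On $[0,1]$ it therefore splits as $G=G_0+G_++G_-$, where
$$G_0(w)=\min_{x\in[0,1]}G(x,w),\qquad G_+(x,w)=\int_0^x(\varphi'(y)-w)_+\,dy,\qquad G_-(x,w)=\int_x^1(w-\varphi'(y))_+\,dy .$$

**Step 3: the part that does not involve $\theta$.** We claim that $G_0(w')\le G_0(w)$ whenever $w'$ lies between $1$ and $w$. By Fenchel duality, $G(x,v)=0$ exactly when $v\in\partial\varphi(x)$. In particular, $1\in\partial\varphi(\eta)$.

Let $x$ attain $G_0(w)$, and pick $v\in\partial\varphi(x)$. If $w'$ lies between $v$ and $w$, convexity of $G(x,\cdot)$ gives $G(x,w')\le G(x,w)$. Otherwise $w'$ lies between $1$ and $v$. It is then a subgradient of $\varphi$ at a point between $\eta$ and $x$, so $G_0(w')=0$. This proves the claim.

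Thus, for $u\ge0$, the event $\{G_0(W)>u\}$ is the disjoint union of a lower and an upper half-line event for $W$. Lemma 3, with $m=1$, $y=L$ and $X=\pm W$, gives
$$P(G_0(W)>u)\le2\widehat P(G_0(W)>u)+40\tau .$$
Also $G_0(W)\le G(\eta,W)=tf(W)\le tb/(16\tau)$. Integrating over this range yields
$$\mathbb EG_0(W)\le2\widehat{\mathbb E}G_0(W)+3tb.\tag{12}$$

**Step 4: the parts that involve $\theta$.** Apply Lemma 4 three times:

| $Y_\theta$ | $X$ | $\Psi(x,v)$ | Trimming variable |
|---|---|---|---|
| $\ell_\theta$ | $-W$ | $G_+(x,-v)$ | $S$ |
| $1-\ell_\theta$ | $W$ | $G_-(1-x,v)$ | $S'$ |
| $D_\theta/3$ | $W$ | $3xv_+$ | $S''$ |

Each trimming variable has risk at most $C\Delta$. The function $G_-(\cdot,w)$ is $w$-Lipschitz for $w\ge0$. Using (9), we obtain
$$\begin{aligned}
\mathbb EG_+(\ell_\theta-S,W)&\le3\widehat{\mathbb E}G_+(\ell_\theta,W),\\
\mathbb EG_-(\ell_\theta-S,W)&\le\mathbb EG_-(\ell_\theta+S',W)+\mathbb E[W(S+S')]\le3\widehat{\mathbb E}G_-(\ell_\theta,W)+C\Delta,\\
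\mathbb E[WD_\theta]&\le3\widehat{\mathbb E}[WD_\theta]+3\mathbb E[WS'']\le3\widehat{\mathbb E}[WD_\theta]+C\Delta .
\end{aligned}\tag{13}$$

**Step 5: conclusion.** By subadditivity, (3) and (10),
$$\begin{aligned}
R(\theta)&\le\mathbb E\varphi(\ell_\theta-S)+\rho(S)\\
&\le R^*+m_\theta+\mathbb E[WD_\theta]+tb+\mathbb EG(\ell_\theta-S,W)+C\Delta .
\end{aligned}$$
Insert (12) and (13), and use $4tb\le8t\hat b$. This gives $R(\theta)-R^*\le m_\theta+8N+C\Delta$. Since $m_\theta\ge-C\kappa$, inequality (11) implies
$$R(\theta)-R^*\le8\big(\widehat{\mathbb E}\varphi_{\eta,t}(\ell_\theta)-R^*\big)+C\Delta .$$
Taking the infimum over $(\eta,t)$ replaces the empirical mean by $\widehat R(\theta)$.

Finally, apply part (i) in dimension one to the loss $\ell_{\theta^*}$, viewed as constant in the parameter. It gives $\min_\Theta\widehat R\le\widehat R(\theta^*)\le R^*+C\kappa$, which completes the proof. $\blacksquare$

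### C.3 Proof of Theorem 10

We use the following martingale bound. If $(\xi_i)$ is adapted, $|\xi_i|\le M$ and $0<\lambda\le1/M$, then with probability at least $1-\delta$,
$$\sum_i(\mathbb E_{i-1}\xi_i-\xi_i)\le\lambda\sum_i\mathbb E_{i-1}\xi_i^2+L/\lambda.\tag{14}$$
It follows from $e^{-x}\le1-x+x^2$ for $|x|\le1$ and Markov's inequality for the resulting exponential supermartingale.

Define
$$v(t)=\min_{\theta,\eta}\mathbb E\Phi_{\eta,t}(\ell_\theta)-R^*,\qquad\hat v(t)=\widehat V(t)-R^*.$$
By (4), $\Phi_{\eta,t}(\ell_\theta)$ is jointly convex in $(\theta,\eta,t)$. So $v$ and $\hat v$ are convex and continuous on $(0,\infty)$. Lemma 7 gives $v\ge-3\kappa$.

**A good scale exists.** Choose $(\eta,t)$ with $\mathbb E\varphi_{\eta,t}(\ell_{\theta^*})\le R^*+\kappa\le2$. Since $\varphi(x)\ge x+tr$, we have $tr\le2$. Hence $t^*=t+\kappa/r$ belongs to $T$. Moreover $\Phi_{\eta,t^*}\le\varphi_{\eta,t^*}\le\varphi_{\eta,t}+\kappa$, so $v(t^*)\le2\kappa$.

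**Two bounds at a fixed scale.** Fix $t$, and let $\bar\theta_t$ be the output of (5) on the sample that defines $\hat v$. We show that each of the following holds with probability at least $1-\delta$:
$$\hat v(t)\le2v(t)+7\kappa,\tag{15}$$
$$v(t)+R(\bar\theta_t)-R^*\le2\hat v(t)+C_0\kappa.\tag{16}$$

For (15), take $(\theta,\eta)$ attaining $v(t)$. Convexity gives $0\le\Phi(x)-\Phi(0)\le\Phi'(x)$ on $[0,1]$. Apply (14) to $\xi_i=\Phi(0)-\Phi(\ell(\theta,Z_i))$, with $\lambda=1/(4M)$. Since $ML/n\le\kappa$,
$$\hat v(t)\le v(t)+\frac{\mathbb E\Phi'(\ell_\theta)^2}{4M}+4\kappa.$$
By Lemma 7, the middle term is at most $v(t)+3\kappa$. This proves (15).

For (16), we use an online-to-batch argument (Cesa-Bianchi et al., 2004). Write $\Phi_i=\Phi_{\eta_i,t}(\ell(\theta_i,Z_i))$. The vector $(w_ig_i,1-w_i)$ is a subgradient in $(\theta,\eta)$, with squared norm at most $2w_i^2+1$. The regret bound of projected gradient descent (Zinkevich, 2003) gives
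$$\sum_i\Phi_i-n\widehat V(t)\le\frac1\gamma+\gamma\sum_i\big(w_i^2+\tfrac12\big)\le\sum_i\frac{w_i^2}{16M}+Cn\kappa.\tag{17}$$
The last step uses $M\le n\kappa$ and $1/M\le\kappa$.

Now let $\xi_i=\Phi_i-\Phi_{\eta_i,t}(0)-w_i^2/(16M)$. Then $|\xi_i|\le w_i\le M$, and $\Phi_{\eta_i,t}(0)$ is predictable. Applying (14) with $\lambda=1/(16M)$, and then (17), gives
$$\frac1n\sum_i\mathbb E_{i-1}\Big[\Phi_i-\frac{w_i^2}{8M}\Big]\le\widehat V(t)+C\kappa.\tag{18}$$
By the definition of $v$ and Lemma 7, each summand equals
$$\tfrac12\mathbb E_{i-1}\Phi_i+\tfrac12\mathbb E_{i-1}\Big[\Phi_i-\frac{w_i^2}{4M}\Big]\ge\tfrac12\big(R^*+v(t)\big)+\tfrac12\big(R(\theta_i)-3\kappa\big).$$
Convexity of $R$ now proves (16).

**The selected scale is good.** Put $K=C_0+23$, and write $\{t\in T:v(t)\le K\kappa\}=[t_-,t_+]$. This interval is deterministic and contains $t^*$. On the first sample, apply (15) at $t^*$ and (16) at $t_-$ and $t_+$.

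We get $\hat v(t^*)\le11\kappa$. If $t_+<\max T$, then $v(t_+)=K\kappa$, and (16) gives $\hat v(t_+)>11\kappa$. Convexity of $\hat v$ then forces $\hat t\le t_+$. If $t_+=\max T$, this inequality is automatic. The same reasoning gives $\hat t\ge t_-$, so $v(\hat t)\le K\kappa$.

Condition on the first sample, and apply (15) and (16) at $\hat t$ to the second. Since $v\ge-3\kappa$,
$$R(\bar\theta)-R^*\le(4K+17+C_0)\kappa.$$
We have used five events, each failing with probability at most $\delta$. $\blacksquare$

### C.4 Proof of Proposition 11

We may again assume $\kappa\le1$. Comparing $w_i$ with $w=1$ in (4) gives
$$t_if(w_i)\le|w_i-1|+\frac1{2M}\le w_i+2.$$
Since $t_ir\le3$, the number $x_i=\gamma t_i(r-f(w_i))$ satisfies $|x_i|\le\gamma(w_i+3)\le1/2$. In particular, $\tilde t_i=t_i/(1+x_i)$ is positive.

The update of $t$ is mirror descent with the logarithmic barrier. With $B(t,s)=t/s-1-\log(t/s)$, direct calculation gives
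$$\gamma(r-f(w_i))(t_i-t^*)=B(t^*,t_i)-B(t^*,\tilde t_i)+x_i-\log(1+x_i).$$
Moving $\tilde t_i$ to the nearest point of $T$ does not increase $B(t^*,\cdot)$. Also $x_i-\log(1+x_i)\le x_i^2$ and $B(t^*,t_1)\le\log(3/\kappa)\le\log n$. Summing gives
$$\sum_i(r-f(w_i))(t_i-t^*)\le\frac{\log n}\gamma+\gamma\sum_i(2w_i^2+18).$$

The vector $(w_ig_i,\,1-w_i,\,r-f(w_i))$ is a joint subgradient in $(\theta,\eta,t)$. We may therefore add this bound to the gradient-descent regret in $(\theta,\eta)$. Since $3\gamma=1/(16M)$ and $M\log n\le n\kappa$, we obtain, for $\Phi_i=\Phi_{\eta_i,t_i}(\ell(\theta_i,Z_i))$,
$$\sum_i\Phi_i-n\widehat V(t^*)\le\sum_i\frac{w_i^2}{16M}+Cn\kappa .$$

The scales $t_i$ are predictable, so the derivation of (18) applies with $\widehat V(t^*)$ on the right. By (15), $\widehat V(t^*)\le R^*+11\kappa$. By Lemma 7 and convexity, the left side of (18) is at least $R(\bar\theta)-3\kappa$. These two events give the result with probability at least $1-2\delta$. $\blacksquare$
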